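# Approximation of Rank One Tensors from Finite Smoothness to Analyticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A product $f(x)=f_1(x_1)\cdots f_d(x_d)$ of functions with $r$ bounded derivatives is known to be recoverable from point queries at the univariate rate $N^{-r}$. We ask whether the univariate rate survives when the factors are smoother. We treat all classes $\|f_j^{(k)}\|_{L_\infty}\le M_k$, $k\ge0$, with $M_0=1\le M_1<\infty$ and $M_k/k!$ logarithmically convex, where infinite $M_k$ are allowed. We determine, up to constants depending only on $d$, how many deterministic queries of precision $\delta$ are needed for uniform accuracy $\varepsilon$, when $\varepsilon$ and $\delta/\varepsilon$ are below thresholds depending only on $d$. One algorithm attains the bound for all these classes without knowing the class, $\varepsilon$ or $\delta$. For exact data and $d\ge2$, the univariate cost is retained if and only if the class is of finite smoothness or analytic. In particular, quasianalyticity is not enough. For Gevrey factors of order $s\ge1$ the cost is of order $\lambda^{ds}/\min\{\lambda,\log(\varepsilon/\delta)\}^{d-1}$, where $\lambda=\log(1/\varepsilon)$. In the Gevrey case this order also holds for every fixed rank and for non-adaptive queries, with constants and thresholds depending also on the class and the rank.

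**Key words and phrases:** query algorithms, separable functions, Denjoy–Carleman classes, noisy information

**AMS Subject Classification:** 41A25, 41A63, 26E10, 65D15

## 1 Introduction

Low rank tensor formats are often applied to functions that are very smooth, while the worst case theory of recovering rank one tensors from point queries has been developed for finite smoothness. Bachmayr, Dahmen, DeVore and Grasedyck [1] showed that a product of $d$ functions from a ball of $W^r_\infty[0,1]$ can be captured on $\Omega:=[0,1]^d$ to accuracy $O(N^{-r})$ with $N$ queries. They search along the Halton sequence for a point where $f\ne0$, and then sample the coordinate lines through that point. They close by observing that the search is very short if the factors have few zeros.

This suggests that a rank one tensor should never cost much more than one of its factors, and that additional smoothness can only make this easier to achieve. We show that this is false, and we determine the true cost.

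Call a sequence $\mu=(\mu_k)_{k\ge1}$ *admissible* if
$$
1\le\mu_1<\infty,\qquad \frac{\mu_1}{1}\le\frac{\mu_2}{2}\le\frac{\mu_3}{3}\le\dots\le\infty .
$$
Put $M_0:=1$ and $M_k:=\mu_1\cdots\mu_k$. With $\|\cdot\|$ the uniform norm, and derivatives taken in the weak sense, define
$$
\mathcal B(\mu):=\{g\in C[0,1]:\ \|g^{(k)}\|\le M_k\text{ whenever }M_k<\infty\},
$$
$$
\mathcal F_d(\mu):=\Big\{f(x)=\prod_{j=1}^d f_j(x_j):\ f_j\in\mathcal B(\mu)\Big\}.
$$
The class $\mathcal F^r(M)$ of [1] lies between a constant multiple of $\mathcal F_d(\mu)$ and $\mathcal F_d(\mu)$ itself, if $\mu_k=Ak$ for $k\le r$ with $A=A(r,M)$ large, and $\mu_k=\infty$ for $k>r$.

A query returns the value of $f$ at a point with an arbitrary error of modulus at most $\delta\ge0$. Let $n_d(\varepsilon,\delta)$ be the least number of queries with which a deterministic, possibly adaptive, algorithm guarantees uniform error at most $\varepsilon$ on $\mathcal F_d(\mu)$. Throughout,
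$$
\lambda:=\log(1/\varepsilon),\qquad b:=\log(\varepsilon/\delta).
$$
Thus $b$ counts the digits by which the data are more accurate than the desired output, and $b=\infty$ means exact data.

To state the result, we introduce
$$
\nu(t):=\#\{k:\mu_k\le t\},\qquad \omega(t):=\int_0^t\nu(s)\frac{ds}{s}=\log\max_{k\ge0}\frac{t^k}{M_k}.
$$
The maximum is attained at $k=\nu(t)$. The function $\omega$ maps $[\mu_1,\infty)$ bijectively onto $[0,\infty)$, and we write $\tau$ for its inverse. For $T\ge\mu_1$ and integers $K\ge1$, let
$$
\ell(T,K):=\sum_{k=1}^K\frac1{\max\{\mu_k,T\}},\qquad L(T,K):=\min\{1,\ell(T,K)\},
$$
and set
$$
\Phi_d(\lambda,b):=\sup_{\substack{T_1,\dots,T_d\ge\mu_1\\ \omega(T_1)+\dots+\omega(T_d)\le\lambda}}\ \inf_{1\le K\le b}\ \frac{K}{L(T_1,K)\cdots L(T_d,K)} .\tag{1.1}
$$
Our main result (Theorems 5.1 and 6.1) is that, for every admissible $\mu$ and all $\lambda,b$ exceeding a constant depending only on $d$,
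$$
c(d)\,\Phi_d(\lambda,b)\le n_d(\varepsilon,\delta)\le C(d)\,\Phi_d(\lambda,b).\tag{1.2}
$$
The upper bound is attained by an algorithm whose only parameter is its budget and whose output is of rank one.

Formula (1.1) can be read as follows. A factor of norm $e^{-\omega(T)}$ needs a distance of about $\ell(T,K)$ from its peak to accommodate $K$ zeros. Hence a box with sides $L(T_j,K)$ should contain about $K$ query points. Data with $b$ additional digits allow us to exploit this only for $K\lesssim b$.

In one variable, $\Phi_1(\lambda,b)=\tau(\lambda)$. In §7 we deduce that for $d\ge2$ and exact data, $n_d/n_1$ stays bounded as $\varepsilon\to0$ precisely at the two ends of the scale, finite smoothness and analyticity. For every other admissible class it tends to infinity. The table gives the orders in the standard examples, with $A\ge1$ and constants depending on $d$ and $\mu$.

| factors | $\mu_k$ | $n_1$ | $n_d$, exact data | $n_d$, $b$ large and fixed |
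|---|---|---|---|---|
| $W^r_\infty$ | $Ak$ for $k\le r$, then $\infty$ | $\varepsilon^{-1/r}$ | $\varepsilon^{-1/r}$ | $\varepsilon^{-1/r}$ |
| Gevrey, $s>1$ | $Ak^s$ | $\lambda^s$ | $\lambda^{1+d(s-1)}$ | $\lambda^{ds}$ |
| Denjoy (quasianalytic) | $k\log(e+k)$ | $\lambda\log\lambda$ | $\lambda(\log\lambda)^d$ | $(\lambda\log\lambda)^d$ |
| analytic | $Ak$ | $\lambda$ | $\lambda$ | $\lambda^d$ |

In the last three rows, the last column is the size of a full tensor grid. Thus, even for analytic factors, the rank one assumption gives no gain in order unless the data are much more accurate than the output.

The closest work after [1] is that of Novak and Rudolf [12] and of Krieg and Rudolf [10], who settled the tractability in $d$ for $W^r_\infty$ factors and exact data. The search in [10, §2.1] uses a set of small dispersion with $C^d\max\{r,M^{1/r}\}^d\varepsilon^{-1/r}$ points. For Gevrey factors, optimizing this over $r$ gives only the full grid order $\lambda^{ds}$. Our subject is the dependence on $\varepsilon$, $\delta$ and the class. We do not optimize the constants in $d$.

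The search followed by a coordinate cross, and the idea of assigning each query point to a factor that vanishes there, come from [1]. Our upper bound also uses Bang's method of counting zeros [2], in the presentation of Nazarov, Sodin and Volberg [11], who combined it with interpolation at well spaced points to prove a Remez inequality. Earlier work on zeros in quasianalytic classes is due to Hirschman [9]. The lower bound needs a converse to Bang's estimate, with arbitrarily prescribed zeros and constants independent of the class. We construct it in §6.

Until §7, the letters $c,C$ denote positive constants depending only on $d$.

## 2 Univariate estimates

We begin with some consequences of admissibility. Let $t\ge\mu_1$ and $n:=\nu(t)$. Then $1\le n\le t$, and
$$
\omega(e^at)\ge\omega(t)+an,\qquad a\ge0.\tag{2.1}
$$
Since $\mu_{n+1}>t$, we have $\mu_k\ge kt/(2n)$ for all $k>n$. This gives
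$$
\nu(st)\le2sn\quad(s\ge1),\qquad \ell(t,K)\le\frac{2n}{t}\Big(1+\log_+\frac Kn\Big),\tag{2.2}
$$
$$
m!\,(t/n)^m\le2^me^{\omega(t)}M_m,\qquad m\ge0.\tag{2.3}
$$
For $m\le n$, (2.3) follows from $m!\le n^m$. For $m>n$, it follows from
$$
e^{\omega(t)}M_m=t^n\mu_{n+1}\cdots\mu_m\ge t^m(m!/n!)(2n)^{n-m}.
$$
We shall also use
$$
\ell(T,K)=\int_T^\infty\min\{\nu(s),K\}\,\frac{ds}{s^2},\tag{2.4}
$$
and the fact that $\ell(T,K)=K/T$ for $K\le\nu(T)$.

**Lemma 2.1** *For $\lambda,a\ge0$ and $1\le s\le b$,*
$$
\Phi_d(\lambda+a,b)\le e^{ad}\Phi_d(\lambda,b),\qquad \Phi_d(\lambda,b/s)\le(2s)^{d-1}\Phi_d(\lambda,b),\qquad \Phi_d(\lambda,b)\ge\tau(\lambda).
$$

**Proof:** Put $T_j':=\max\{\mu_1,e^{-a}T_j\}$. Then $\omega(T_j')\le(\omega(T_j)-a)_+$ by (2.1), and $L(T_j',K)\le e^aL(T_j,K)$. This gives the first inequality. For the second, replace $K$ by $\max\{1,\lfloor K/s\rfloor\}\ge K/(2s)$ and use that $L(T,K)/K$ is nonincreasing in $K$. For the third, take $T_1=\tau(\lambda)$ and $T_j=\mu_1$ for $j\ge2$, and use $L(T_1,K)\le K/T_1$ and $L\le1$. ■

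To remove endpoint effects, we substitute $x=\varphi(\theta):=\sin^2(\pi\theta/2)$. For $g\in\mathcal B(\mu)$, the function $G:=g\circ\varphi$ is even and 2-periodic. Since $|\varphi^{(i)}|\le\pi^i/2$ and $M_m/m!\le M_k/k!$ for $m\le k$, Faà di Bruno's formula gives
$$
\|G^{(k)}\|\le\pi^kM_k\sum_{m=1}^k\binom{k-1}{m-1}2^{-m}\le5^kM_k,\qquad k\ge1.\tag{2.5}
$$

Let $V_N$ be the discrete de la Vallée Poussin operator with $4N$ equally spaced nodes per period. Its kernel is $2F_{2N}-F_N$, where $F_n$ is the Fejér kernel of degree $n-1$. It has norm at most 3 and reproduces trigonometric polynomials of degree at most $N$ in $\pi\theta$. For even functions its input is a vector $y$ of values at the nodes $i/(2N)$, $0\le i\le2N$, and its output is an algebraic polynomial in $\varphi(\theta)$. By Favard's inequality [6] and (2.5), the error of best approximation to $G$ of degree $N$ is at most $2\min_kM_k(2/N)^k$. Hence
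$$
\|G-V_Ny\|\le8e^{-\omega(N/2)}+3\max_i\big|y_i-G(i/(2N))\big|.\tag{2.6}
$$

The next lemma is a stable form of Bang's bound on the number of zeros.

**Lemma 2.2** *Let $g\in\mathcal B(\mu)$ have norm $h=e^{-\omega(T)}$ with $T\ge\mu_1$, let $G=g\circ\varphi$, and let $M_K<\infty$. There is an interval $J\subset[0,1]$ of length $w:=L(T,K)/60$ with the following property. Among any $K$ points of $J$ at mutual distances at least $\sigma w/K$, where $0<\sigma\le1$, there is one at which $|G|>(\sigma/5000)^Kh$.*

**Proof:** Write $\bar\mu_k:=\max\{\mu_k,T\}$ and $\bar M_k:=\bar\mu_1\cdots\bar\mu_k$. We first show that
$$
\|G^{(k)}\|\le2\cdot5^kh\bar M_k,\qquad 1\le k\le K.\tag{2.7}
$$
For $k\ge n:=\nu(T)$ this follows from (2.5), since then $M_k=h\bar M_k$. For $k<n$ it follows from $\|G^{(n)}\|\le h(5T)^n$ and Kolmogorov's inequality on the line [6],
$$
\|G^{(k)}\|\le\tfrac\pi2\,\|G\|^{1-k/n}\|G^{(n)}\|^{k/n}.
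$$

Let $\theta_0\in[0,1]$ be a maximum point of $|G|$, and let $J\subset[0,1]$ have $\theta_0$ as an endpoint. By symmetry we may assume it is the left one. Suppose the assertion fails for some $K$ points, and let $p$ be the polynomial of degree less than $K$ that interpolates $G$ there. In Lagrange's formula the $i$-th denominator has modulus at least $(\sigma w/K)^{K-1}(i-1)!\,(K-i)!$. Therefore, on $J$,
$$
|p^{(k)}|\le(\sigma/5000)^Kh\,(2e/\sigma)^K(K/w)^k,\qquad 0\le k\le K.
$$
Moreover $(K/w)^k\le(60e)^K\bar M_k$. If $\ell:=\ell(T,K)\le1$, this follows from
$$
\prod_{i\le k}\frac{K}{\ell\bar\mu_i}\le\exp\sum_{i\le k}\frac K{\ell\bar\mu_i}\le e^K.
$$
If $\ell>1$, it follows from $\bar M_k\ge k!$. As $120e^2<1000$, we obtain $|p^{(k)}|\le h\bar M_k/5$ on $J$.

Thus $u:=5(G-p)/(6h)$ has $K$ zeros in $J$ and satisfies
$$
|u(\theta_0)|\ge2/3,\qquad |u^{(k)}|\le10^k\bar M_k\ \text{ on }J,\quad0\le k\le K.
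$$
Rolle's theorem gives points $x_0\le x_1\le\dots\le x_{K-1}$ in $J$ with $u^{(k)}(x_k)=0$. For $k<K$, define $v_k:=|u^{(k)}|/((10e)^k\bar M_k)$ on $[\theta_0,x_k]$ and $v_k:=0$ to the right of $x_k$. Put $v_K:=e^{-K}$. These functions are Lipschitz, $v_k\le e^{-k}$, and for $k<K$ we have $|v_k'|\le10e\,\bar\mu_{k+1}v_{k+1}$ almost everywhere.

The function $\psi:=\max_kv_k$ satisfies $\psi(\theta_0)>e^{-1/2}$ and $\psi(x_{K-1})=e^{-K}$. Fix $1\le m\le K$. Where $\psi>e^{-m}$, the maximum is attained only for $k<m$, so $|(\log\psi)'|\le10e\,\bar\mu_m$ almost everywhere there. The descent of $\psi$ from $e^{-m+1/2}$ to $e^{-m}$ therefore takes a length of at least $1/(20e\bar\mu_m)$. Summing over $m$ gives $w\ge\ell/(20e)>w$, a contradiction. ■

## 3 Halton points in boxes

Let $p_1,\dots,p_d$ be the first $d$ primes. The $j$-th coordinate of the Halton point $\hat x_n$ is obtained by reflecting the base $p_j$ digits of $n$ about the radix point [8]. The dispersion estimate used in [1] (see also [13]) finds one such point in a box. We need many, well separated in every coordinate.

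**Lemma 3.1** *Let $J_1,\dots,J_d\subset[0,1]$ be intervals of lengths $w_j>0$, and suppose that*
$$
N\ge m\prod_{j=1}^d\frac{2p_j}{w_j}.
$$
*Then $J_1\times\dots\times J_d$ contains $m$ of the points $\hat x_1,\dots,\hat x_N$ whose $j$-th coordinates, for each $j$, lie in distinct cells of a uniform grid of mesh at least $w_j/(2p_j^2m)$.*

**Proof:** Each $J_j$ contains a $p_j$-adic interval of length $p_j^{-a_j}\ge w_j/(2p_j)$. By the Chinese remainder theorem, $\hat x_n$ lies in the product of these intervals exactly when $n$ belongs to a certain residue class modulo $Q:=\prod_jp_j^{a_j}$. Since $N\ge mQ$, we can take $m$ consecutive members of this class in $\{1,\dots,N\}$. Choose $c_j$ with $m\le p_j^{c_j}<p_jm$. The chosen indices are pairwise incongruent modulo $p_j^{a_j+c_j}$, so the $j$-th coordinates lie in distinct $p_j$-adic intervals of length $p_j^{-a_j-c_j}$. ■

For $f\in\mathcal F_d(\mu)$ we write, from now on,
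$$
G_j:=f_j\circ\varphi,\qquad G(\theta):=\prod_{j=1}^dG_j(\theta_j),\qquad H:=\|f\|=\|G\|.
$$

**Proposition 3.2** *There are constants $C_0,C_1\ge1$ depending only on $d$ such that the following holds. If $\|f_j\|=e^{-\omega(T_j)}$ with $T_j\ge\mu_1$, if $K\ge1$, and if $N\ge C_1K/\prod_jL(T_j,K)$, then*
$$
\max_{n\le N}|G(\hat x_n)|\ge e^{-C_0K}H.
$$

**Proof:** We may assume $M_K<\infty$, since lowering $K$ to the last such index does not change $L(T_j,K)$. Take the intervals $J_j$ of Lemma 2.2, and apply Lemma 3.1 with $m=2dK$. Put $\sigma:=1/(4dp_d^2)$.

Given any $2K$ of the $m$ points, order them by their $j$-th coordinates and keep every second one. This leaves $K$ coordinates at mutual distances at least $\sigma w_j/K$. By Lemma 2.2, the inequality $|G_j|\le(\sigma/5000)^K\|G_j\|$ therefore holds at fewer than $2K$ of the points. Hence at one of the $2dK$ points it fails for every $j$. ■

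## 4 The queries and the approximation

A query of $G$ at $\theta$ is a query of $f$ at $(\varphi(\theta_1),\dots,\varphi(\theta_d))$. Given $N$, we proceed in three stages.

**Query 1:** Ask for $G$ at $\hat x_1,\dots,\hat x_N$. Let $z$ be one of these points at which the answer has largest modulus.

**Query 2:** For each $j$, ask for $G$ at the $2N+1$ points obtained from $z$ by replacing $z_j$ by a node $i/(2N)$. Let $y_j$ be the vector of answers. Let $y_j^*$ be an entry of largest modulus, and let $\xi_j$ be its node.

**Query 3:** Ask for $G$ at $\xi=(\xi_1,\dots,\xi_d)$, and call the answer $y^*$.

If some $y_j^*$ vanishes, we put $\tilde f_N:=0$. Otherwise we define
$$
\tilde f_N(\varphi(\theta_1),\dots,\varphi(\theta_d)):=y^*\prod_{j=1}^d\frac{(V_Ny_j)(\theta_j)}{y_j^*}.\tag{4.1}
$$
This is a product of univariate polynomials, and at most $(3d+2)N$ queries have been made. The third stage keeps the output small when $f$ is lost in the noise, so that no threshold depending on $\delta$ is needed.

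## 5 Error of the approximation

**Theorem 5.1** *There are constants $b_0$ and $C$ depending only on $d$ such that the following holds for every admissible $\mu$, every $\lambda\ge0$ and every $b\in[b_0,\infty]$. If $N\ge C\,\Phi_d(\lambda,b)$, then $\|f-\tilde f_N\|\le\varepsilon$ for all $f\in\mathcal F_d(\mu)$ and all answers with errors at most $\delta$.*

### 5.1 Reconstruction from a given point

Each quotient in (4.1) has norm at most 3, so we always have
$$
\|f-\tilde f_N\|\le4^d(H+\delta).\tag{5.1}
$$
We claim that if $H>0$ and $|G(z)|\ge\kappa H$ with $0<\kappa\le1$, then
$$
\|f-\tilde f_N\|\le C\big(e^{-\omega(N/2)}+\delta/\kappa\big).\tag{5.2}
$$

Put $u_j:=G_j/\|G_j\|$, so that $G=H\prod_ju_j$. On the $j$-th coordinate line through $z$ we have $G=a_ju_j$, with a constant $a_j$ satisfying $|a_j|\ge\kappa H$. Let $U_j:=V_N(y_j/a_j)$. Since $\|G_j\|\ge H$, (2.6) gives
$$
\|U_j-u_j\|\le\gamma:=\frac{8e^{-\omega(N/2)}+3\delta/\kappa}{H}.
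$$
If $\gamma>1/4$, then $H\le4\gamma H$, and (5.2) follows from (5.1).

If $\gamma\le1/4$, then $\|U_j\|\ge3/4$. As $V_N$ has norm at most 3, the number $v_j:=y_j^*/a_j$ satisfies $|v_j|\ge1/4$. We also have
$$
|v_j-u_j(\xi_j)|\le\gamma,\qquad \Big|y^*-H\prod_ju_j(\xi_j)\Big|\le\delta\le\gamma H.
$$
Hence $|y^*/\prod_jv_j-H|\le C\gamma H$. The right side of (4.1) equals $(y^*/\prod_jv_j)\prod_jU_j$, so it differs from $G$ by at most $C\gamma H$. This proves (5.2).

### 5.2 Proof of Theorem 5.1

Let $a$ be a sufficiently large constant depending on $d$, and then choose $b_0$ sufficiently large in terms of $a$ and $d$. If $H\le e^{-a}\varepsilon$, the theorem follows from (5.1).

Otherwise, write $\|f_j\|=e^{-\omega(T_j)}$, so that $\sum_j\omega(T_j)\le\lambda+a$. By (1.1) and Lemma 2.1, there is an integer $K\le b/(2C_0)$ with
$$
\frac K{\prod_jL(T_j,K)}\le\Phi_d\Big(\lambda+a,\frac b{2C_0}\Big)\le C\,\Phi_d(\lambda,b).
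$$
Here the infimum in (1.1) is attained because the quotient is at least $K$. For $N$ as in the theorem, Proposition 3.2 yields
$$
|G(z)|\ge e^{-C_0K}H-2\delta.
$$
If $\delta=0$, then (5.2) applies with some $\kappa>0$. If $\delta>0$ and $e^{b/2}\ge4e^a$, it applies with $\kappa=e^{-b/2}/2$, and then $\delta/\kappa=2e^{-b/2}\varepsilon$.

By Lemma 2.1 we may also assume $N/2\ge\tau(\lambda+a)$. In both cases,
$$
\|f-\tilde f_N\|\le C(e^{-a}+2e^{-b/2})\,\varepsilon\le\varepsilon,
$$
where the last constant $C$ is that of (5.2) and does not depend on $a$. ■

## 6 Optimality

**Theorem 6.1** *There is a constant $c>0$ depending only on $d$ such that, for every admissible $\mu$, every $\lambda\ge10d+1$ and every $b\in[2,\infty]$,*
$$
n_d(\varepsilon,\delta)\ge c\,\Phi_d(\lambda,b).
$$

A bump in an empty box does not suffice here. Quasianalytic classes contain no bumps, and in Gevrey classes the bump has to be placed in a box containing many query points. We build the factors with prescribed zeros instead.

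### 6.1 Functions with prescribed zeros

**Lemma 6.2** *Let $T\ge\mu_1$, and let $z_1,\dots,z_K\in\mathbb R$ satisfy $|z_k|\ge256\,\ell(T,k)$. There is a real analytic function $g$ on $\mathbb R$ such that*

*(i) $g(0)=1$ and $g(z_k)=0$ for $k=1,\dots,K$;*

*(ii) $|g(x)|\le e^{-K}$ for $|x|\ge256\,\ell(T,K)$;*

*(iii) $\|g^{(m)}\|_{L_\infty(\mathbb R)}\le e^{\omega(T)+10\nu(T)}M_m$ for all $m\ge0$.*

**Proof:** After a dilation by 16, it suffices to prove the lemma with 16 in place of 256 and with an additional factor $16^m$ in (iii).

**Case 1: $K\le\nu(T)$.** Here $\ell(T,k)=k/T$ for $k\le K$. With $u:=Tx/K$, put
$$
g(x):=\Big(\frac{\sin u}u\Big)^{2K}\prod_{k=1}^K\Big(1-\frac x{z_k}\Big).
$$
Since $|1-x/z_k|\le(K/k)(1+|u|)$, we have $|g(x)|\le(2e)^K\min\{1,|u|^{-K}\}$. This gives (ii). The function $g$ is entire of exponential type $2T$, so Bernstein's inequality [4] gives $\|g^{(m)}\|\le(2e)^K(2T)^m$. Now (iii) follows from $T^m\le e^{\omega(T)}M_m$.

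**Case 2: $K>\nu(T)$.** For $i\ge0$, put
$$
t_i:=2^iT,\qquad\nu_i:=\nu(t_i),\qquad S_i:=\sum_{l\le i}\nu_l,\qquad r_i:=\min_{l\le i}\frac{\nu_l}{t_l},\qquad\rho_i:=7\sum_{l<i}r_l.
$$
By (2.2),
$$
\nu_i\le2^{i-l+1}\nu_l\quad(i\ge l),\qquad\frac{\nu_i}{2t_i}\le r_i\le\frac{\nu_i}{t_i},\qquad\frac{r_i}2\le r_{i+1}\le r_i.\tag{6.1}
$$
Let $i(k)$ be the least $i$ with $S_i\ge k$, and let $I:=i(K)$. At most $\nu_i$ indices $k$ have $i(k)=i$. For $l<i(k)$ we have $\nu_l<k$, so (2.4) gives
$$
\rho_{i(k)}\le14\,\ell(T,k)\le|z_k|.\tag{6.2}
$$
We shall take $g:=q/q(0)$, where
$$
q(z):=\prod_{k=1}^K\tanh\Big(\frac{z-z_k}{r_{i(k)}}\Big)\cdot\exp\Big(-8\sum_{i=0}^I\nu_i\,e^{-\rho_i/r_i}\cosh\frac z{r_i}\Big).
$$
We use two elementary bounds: $|\tanh w|\le1$ for $|\operatorname{Im}w|\le\pi/4$, and $\big|\log|\tanh w|\big|\le3e^{-2|\operatorname{Re}w|}$ for $|\operatorname{Re}w|\ge1$.

*The value at zero.* We have $\rho_i/r_i\ge7i$ and $\nu_i\le2^{i+1}\nu_0$, so the exponential factor is at least $e^{-8.1\nu_0}$. For $k\le\nu_0$ we have $|z_k|/r_0\ge k/\nu_0$, so the corresponding hyperbolic tangents contribute at least
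$$
\prod_{k\le\nu_0}\frac k{2\nu_0}\ge(2e)^{-\nu_0}.
$$
By (6.2), the remaining ones contribute at least $\exp(-3\sum_{i\ge1}\nu_ie^{-14i})\ge e^{-0.1\nu_0}$. Hence
$$
|q(0)|\ge e^{-10\nu_0}.\tag{6.3}
$$

*The derivatives.* Fix $x\in\mathbb R$, and let $j\le I$ be the largest index with $\rho_j\le|x|$. We estimate $q$ on the disc $|z-x|\le r_j/4$, one level $i$ at a time.

If $i\le j+1$, then $|\operatorname{Im}z|/r_i\le1/2$. So the hyperbolic tangents of level $i$ are holomorphic and bounded by 1, and $\operatorname{Re}\cosh(z/r_i)\ge0$. If $i\le j$, then in addition $|\operatorname{Re}z|\ge\rho_i-r_i/4$, and so
$$
8e^{-\rho_i/r_i}\operatorname{Re}\cosh(z/r_i)\ge4e^{-1/4}\cos(1/4)\ge2.
$$
These levels together contribute at most $e^{-2S_j}$.

If $i=j+1+s\le I$ with $s\ge1$, then $|x|<\rho_{j+1}$, and (6.1) gives
$$
\rho_i-|\operatorname{Re}z|\ge7(r_{j+1}+\dots+r_{i-1})-r_j/4\ge6s\,r_i.
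$$
In view of (6.2), the factors of level $i$ are holomorphic on the disc, and their product has modulus at most $\exp(11\nu_ie^{-6s})$. Since
$$
11\sum_{s\ge1}2^{s+2}e^{-6s}<1,
$$
these levels together contribute at most $e^{\nu_j}$.

Thus $|q|\le e^{-S_j}$ on the disc. Also $\omega(t_j)-\omega(T)\le\nu_1+\dots+\nu_j\le S_j$. Cauchy's estimate, (6.1) and (2.3) now give
$$
|q^{(m)}(x)|\le8^mm!\,(t_j/\nu_j)^me^{-S_j}\le16^me^{\omega(T)}M_m.
$$
Together with (6.3), this proves (iii).

*The decay.* We have $r_0=\nu_0/T\le\ell(T,K)$. So if $|x|\ge16\,\ell(T,K)$, then (6.2) shows that $|x|\ge\rho_i+2r_i$ for all $i\le I$. Hence $|q(x)|\le\exp(-4e^2S_I)\le e^{-29K}$. Since $\nu_0<K$, (ii) follows from (6.3). ■

### 6.2 Proof of Theorem 6.1

Take any $T_1,\dots,T_d\ge\mu_1$ with $\sum_j\omega(T_j)\le\lambda-10d-1$, and put $T_j':=\max\{\mu_1,e^{-10}T_j\}$. By (2.1) and $\nu(\mu_1)=1$,
$$
\omega(T_j')+10\nu(T_j')\le\omega(T_j)+10.\tag{6.4}
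$$
Define
$$
\Psi:=\inf_{1\le k\le2b}\frac k{\prod_jL(T_j',k)}.
$$
We show that $n_d(\varepsilon,\delta)\ge1024^{-d}\Psi$. Since $L(T_j',k)\le e^{10}L(T_j,k)$, this gives $n_d(\varepsilon,\delta)\ge c\,\Phi_d(\lambda-10d-1,2b)$, and Lemma 2.1 then completes the proof.

Consider an algorithm with at most $n<1024^{-d}\Psi$ queries. Answer zero to all of them, and let $P$ be the set of queried points. Put $K:=\lfloor2b\rfloor$ if $b<\infty$, and $K:=n+1$ otherwise. For $k\le K$, the boxes
$$
R_k(x):=\{y\in\mathbb R^d:\ |y_j-x_j|<256\,L(T_j',k),\ j=1,\dots,d\}
$$
increase with $k$ and have volume at most $512^dk/\Psi$.

Call $R_k(x)$ *crowded* if it contains at least $k$ points of $P$. As in Vitali's covering argument, select disjoint crowded boxes one after another, each time with $k$ as large as possible, until no more can be added. The indices of the selected boxes sum to at most $n$. Every crowded box meets a selected box of at least the same index, so its center lies in the concentric double of that box. These doubles have total volume at most $1024^dn/\Psi<1$. Hence there is an $x\in\Omega$ for which none of $R_1(x),\dots,R_K(x)$ is crowded.

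List the points $y^1,y^2,\dots$ of $P$ in the order in which they enter these boxes, placing the points outside $R_K(x)$ last. Then $y^k\notin R_{\min\{k,K\}}(x)$ for every $k$. So there is a coordinate $j=j(k)$ with
$$
|y^k_j-x_j|\ge256\,L(T_j',\min\{k,K\}).
$$
The left side is at most 1, so $L$ may be replaced by $\ell$ here.

For each $j$, apply Lemma 6.2 with $T=T_j'$. Take $z_k:=y_j^k-x_j$ for those $k\le K$ with $j(k)=j$, and choose the other $z_k$ sufficiently large. Call the resulting function $g_j$. By (6.4),
$$
f(y):=\prod_{j=1}^de^{-\omega(T_j)-10}g_j(y_j-x_j)
$$
belongs to $\mathcal F_d(\mu)$, and $f(x)\ge e\varepsilon$. After multiplying $f$ by a number in $(0,1)$, we may assume $\|f\|=2\varepsilon$.

We have $f(y^k)=0$ for $k\le K$. Indices $k>K$ occur only if $b<\infty$, and then $K\ge b+1$. For such $k$, the factor with index $j(k)$ is at most $e^{-K}$ times its own norm on $[0,1]$, by (i) and (ii). Hence
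$$
|f(y^k)|\le e^{-K}\|f\|\le2e^{-b-1}\varepsilon\le\delta.
$$
The zero answers are therefore legitimate for both $f$ and $-f$. On one of these two functions the algorithm has error at least $2\varepsilon$. ■

## 7 Consequences and higher rank

In this section $\mu$ is fixed and admissible, and constants may depend on $\mu$ as well as on $d$. We first evaluate (1.1) under the moderate growth condition
$$
\mu_{2k}\le D\mu_k,\qquad k\ge1,\tag{7.1}
$$
for some finite $D$. It holds for the Gevrey, Denjoy and analytic classes.

**Corollary 7.1** *Assume (7.1). For all sufficiently large $\lambda$ and $b$, including $b=\infty$,*
$$
n_d(\varepsilon,\delta)\asymp\frac{\tau(\lambda)^d}{\min\{b,\lambda\}^{d-1}}.\tag{7.2}
$$

**Proof:** Condition (7.1) gives $\nu(Dt)\ge2\nu(t)$. Hence $\omega(Dt)\ge2\omega(t)$ and $\omega(t)\le2\nu(t)\log D$. For $t\ge e\mu_1$, (2.1) and (2.2) give $\omega(t)\ge\nu(t/e)\ge\nu(t)/(2e)$. Thus $\tau(2\lambda)\le D\tau(\lambda)$, and $\nu(\tau(\lambda))\asymp\lambda$ for large $\lambda$.

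For the upper bound, let $T:=\tau(\lambda)$ and take $K:=\lfloor\min\{b,\nu(T)\}\rfloor$ in (1.1). Since $T_j\le T$, we have $L(T_j,K)\ge K/T$, and so $\Phi_d\le T^d/K^{d-1}$.

For the lower bound, take every $T_j$ equal to $T':=\tau(\lambda/d)\asymp T$. If $K\le\nu(T')$, the quotient in (1.1) equals $(T')^d/K^{d-1}$. If $K>\nu(T')$, it is at least $c\,(T')^d/\nu(T')^{d-1}$ by (2.2). Now apply (1.2). ■

For $\mu_k=Ak^s$ we have $\tau(\lambda)\asymp\lambda^s$. With exact data, the best error achievable with $N$ queries is therefore
$$
\exp\big(-\Theta(N^{1/(1+d(s-1))})\big).
$$
For $\mu_k=k\log(e+k)$ we have $\tau(\lambda)\asymp\lambda\log\lambda$. This gives the last three rows of the table. By (2.6), the tensor product of the operators $V_N$ reaches accuracy $\varepsilon$ with $O(\tau(\lambda)^d)$ queries, using only the bounds $\|\partial_j^kf\|\le M_k$. Under (7.1), the rank one assumption thus saves exactly the factor $\min\{b,\lambda\}^{d-1}$ over the full grid.

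**Corollary 7.2** *Let $d\ge2$. The ratio $n_d(\varepsilon,0)/n_1(\varepsilon,0)$ stays bounded as $\varepsilon\to0$ if $\mu_k=\infty$ for some $k$, or if $\sup_k\mu_k/k<\infty$. In every other case it tends to infinity.*

**Proof:** By (1.2), $n_1(\varepsilon,0)\asymp\tau(\lambda)$. If $\mu_r<\infty=\mu_{r+1}$, then $\omega(t)=r\log t+O(1)$ on $[\mu_1,\infty)$. Taking $K=1$ in (1.1) gives $\Phi_d(\lambda,b)\le C\varepsilon^{-1/r}\asymp\tau(\lambda)$ for every $b\ge1$. If $\mu_k/k$ is bounded, then (7.1) holds and $\tau(\lambda)\asymp\lambda$, so Corollary 7.1 applies.

In the remaining case, $\nu(t)\to\infty$ and $\nu(t)/t\to0$ as $t\to\infty$. For large $\lambda$, choose
$$
T_1:=\tau(\lambda)/e,\qquad T_2:=\tau(\nu(T_1)),\qquad T_j:=\mu_1\quad(j\ge3).
$$
By (2.1), $\sum_j\omega(T_j)\le\lambda$. Put $\eta:=\nu(T_2)/T_2$, which tends to zero as $\lambda\to\infty$. Since $M_k\ge(k/e)^k$,
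$$
\nu(T_1)=\omega(T_2)\le\nu(T_2)\log(e/\eta).
$$
For any $K$, let $x:=\max\{1,K/\nu(T_1)\}$. Then (2.2) gives
$$
\frac K{\ell(T_1,K)}\ge\frac{T_1x}{2(1+\log x)},\qquad\ell(T_2,K)\le2\eta\,(1+\log x)\big(1+\log\log(e/\eta)\big).
$$
As $x/(1+\log x)^2\ge1/2$ for $x\ge1$, we conclude that
$$
\frac{\Phi_d(\lambda,\infty)}{\tau(\lambda)}\ge\frac1{8e\,\eta\,(1+\log\log(e/\eta))}\to\infty.\qquad■
$$

Finally, under moderate growth, neither the restriction to rank one nor adaptivity affects the order. The method in the next proof is not explicit, and it uses the knowledge of $\mu$, $\varepsilon$ and $\delta$.

**Theorem 7.3** *Assume (7.1) and fix $R\ge1$. For all sufficiently large $\lambda$ and $b$, the deterministic query complexity of the class of sums of $R$ members of $\mathcal F_d(\mu)$ has the order (7.2). The upper bound is attained with query points fixed in advance. Constants and thresholds depend on $d$, $\mu$ and $R$.*

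**Proof:** The class contains $\mathcal F_d(\mu)$, which gives the lower bound. For the upper bound, let $\mathcal P_m$ be the set of sums of $2R$ products of $d$ univariate polynomials of degree less than $m$. We first find a set $X\subset\Omega$ of at most $Cm$ points such that
$$
\max_X|p|\ge C_2^{-m}\|p\|,\qquad p\in\mathcal P_m,\qquad C_2:=(9d)^d.\tag{7.3}
$$
The Brudnyi–Ganzburg inequality [5] gives $\|p\|\le(4d/|E|)^n\sup_E|p|$ for polynomials of total degree at most $n$ and measurable $E\subset\Omega$. Hence each set $\{|p|\ge C_2^{-m}\|p\|\}$ has measure at least $1/2$. Membership of a point in a set $\{p^2\ge t\}$ is decided by the sign of one polynomial of degree at most $2d$ in $k=2Rdm+1$ parameters. By [7], such a family has VC dimension $O(k\log(2d))$. By the $\epsilon$-net theorem [3], a number of points proportional to the VC dimension suffices to meet all its members of measure at least $1/2$. This proves (7.3).

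Now put
$$
T:=\tau(\lambda+\log2R),\qquad m:=\Big\lfloor\min\Big\{\nu(T),\frac{b-2}{\log C_2}\Big\}\Big\rfloor.
$$
Then $T\asymp\tau(\lambda)$ and $m\asymp\min\{b,\lambda\}$. For a small constant $\beta$, partition $\Omega$ into equal cubes of side between $\beta m/(2T)$ and $\beta m/T$, and put a scaled copy of $X$ in each. We query at the images of these points under $\varphi$, applied coordinatewise, and return any member of the class that is consistent with the answers. The number of queries is at most $CT^d/m^{d-1}$.

Suppose that two consistent functions differ by $H>\varepsilon$ in norm, and let $u$ be their difference in the variables $\theta$. By (2.5), with $n:=\nu(T)$,
$$
\|\partial_j^nu\|\le2R\cdot5^nM_n=\varepsilon(5T)^n.
$$
Kolmogorov's inequality then gives $\|\partial_j^mu\|\le2H(5T)^m$.

Let $Q$ be a cube of the partition on which $|u|$ attains $H$. Let $p$ be the tensor product interpolant of $u$ at $m$ Chebyshev nodes per coordinate in $Q$. Then $p\in\mathcal P_m$. The univariate Lebesgue constant is at most $2^m$, so
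$$
\|u-p\|_{L_\infty(Q)}\le2d\,2^{(d-1)m}\frac{(5\beta m)^m}{m!}H\le\tfrac14C_2^{-m}H,
$$
provided $\beta$ is small enough in terms of $d$. By (7.3), at one of the query points in $Q$ we have $|u|\ge\frac12C_2^{-m}H>2\delta$. This contradicts the consistency of both functions with the answers. ■
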